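# THE PRICE OF ADDING NOISE ONLY AT UPLOAD: OPTIMAL SENSITIVITY OF LOCAL TRAINING IN FEDERATED AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common way to make federated averaging (FedAvg) private is to train locally and add Gaussian noise once, when the model is uploaded. The noise is scaled to a sensitivity bound that relies only on bounded gradients. We determine, up to logarithmic factors, the smallest such sensitivity over all local training algorithms that make polynomially many oracle calls. With $n$ records, dimension $d$, gradient bound $G$, strong convexity $\mu$ and target distance $\alpha\ge G/(\mu\sqrt n)$, it is

$$\frac{G}{\mu n}\,\min\Big\{\frac{G}{\mu\alpha},\ \sqrt d\Big\}.$$

The lower bound holds even if accuracy is required only on losses of condition number 3. It follows that where noise at every step gives normalized squared error $\omega$, noise at upload gives $\min\{1,\sqrt\omega,d\omega\}$, up to logarithms and an additive $1/n$. In high dimension, no encoding by the client or denoising by the server removes this gap. Moreover, for large $n$ and $d$, a solver whose sensitivity is comparable to that of one gradient step makes no more worst-case progress than that step, up to a constant factor.

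***Index Terms***— Federated learning, Differential privacy, Output perturbation, Sensitivity, Lower bounds

## 1. INTRODUCTION

In FedAvg [2], each client performs many steps of stochastic gradient descent (SGD) before it communicates. Differential privacy (DP) [3] can be imposed in two places. The client can perturb every gradient [4, 5], or it can perturb only the model that it uploads. The second design is attractive because local training is left untouched.

Li, Chang and Chi [1] analyze the second design. They use convexity to prove convergence, but their sensitivity bound uses only a bound on the gradients, which clipping can enforce. They then reduce the noise by the probability that a record is sampled. The resulting noise grows with the number $Q$ of local steps and the mini-batch size $b$, and they study how to balance these effects. This leaves open whether the cost comes from their analysis, from SGD, or from the design itself.

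Earlier work does not settle this question. Gradient perturbation attains optimal convex rates in federated learning [6, 7]. If the privacy proof may assume strong convexity, the minimizer has sensitivity $O(G/(\mu n))$ [8], and smooth problems admit efficient stable solvers [9, 10]. On the negative side, the work [11] shows that SGD is unstable on nonsmooth convex losses, and [12] constructs nonconvex losses that expose the hidden iterates of noisy SGD. Both concern particular algorithms. The general trade-off in [13] comes from statistical lower bounds, which have order $1/n$ in the strongly convex case. The work [14] bounds oracle complexity when the oracle's answers must be private. The works [15, 16] prove query lower bounds for privatizing an arbitrary black-box statistic, where the solver has no optimization structure to exploit. We know of no sensitivity lower bound beyond order $G/(\mu n)$ that applies to every local solver.

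In this paper, we show that the design itself has a polynomial cost, and we determine that cost up to logarithms. The lower bound joins two runs of an arbitrary solver on two easy problems into runs on two nearby datasets. Each run sees only well-conditioned convex losses, so no test on the observed gradients can detect the construction.

Several ingredients are borrowed. The principle that an accurate estimate correlates with its data comes from fingerprinting [17]. Losses that react to the trace of a record appear in [11, 12], and changing a few records to invalidate all useful queries is the idea behind [16]. Our upper bound combines sample-and-aggregate [18] with centered clipping at shrinking radii [19, 20].

## 2. FEDERATED AVERAGING WITH NOISE AT UPLOAD

### 2.1. Local Solvers

Fix one client and one communication round. We identify each record with its loss, so a dataset is $\mathcal D=(\ell_1,\dots,\ell_n)$ and the local cost is $F=\frac1n\sum_i\ell_i$. The broadcast model is $\bar w=0$. Except in Theorem 3, the domain $\mathcal W\subset\mathbb R^d$ is the ball of radius $G/(4\mu)$ around $\bar w$. The minimizer of $F$ on $\mathcal W$ is $w^\star$.

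A *query* $(i,w)$, with $w\in\mathcal W$, returns the value and all derivatives of $\ell_i$ at $w$. A *solver* $\mathcal A$ is a randomized algorithm that accesses $\mathcal D$ through at most $B$ adaptive queries and returns a point of $\mathcal W$. Its other computation is unrestricted. Local SGD has $B=Qb$. Momentum, variance reduction, clipping and Newton steps are all allowed. We write

$$\bar{\mathcal A}(\mathcal D)=\mathbb E\,\mathcal A(\mathcal D),\qquad \Lambda=\ln(3Bn).$$

The letters $c,C$ denote positive absolute constants whose values may change.

### 2.2. Differential Privacy

Two datasets are *neighbors* if they differ in one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in S]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in S]+\delta$ for all neighbors and all events $S$. For $\epsilon,\delta\in(0,1)$, put

$$s=\frac{\sqrt{2\ln(1.25/\delta)}}{\epsilon},\qquad \omega=\frac{d s^2}{n^2}.$$

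If a map moves by at most $\Delta$ between neighbors, adding $\mathcal N(0,s^2\Delta^2I)$ makes it $(\epsilon,\delta)$-DP [3].

**Definition 1** *The sensitivity of a solver is*

$$\Delta(\mathcal A)=\sup\|\bar{\mathcal A}(\mathcal D)-\bar{\mathcal A}(\mathcal D')\|,$$

*where the supremum is over neighbors satisfying Assumption 1 below.*

This quantity is at most the usual worst-case sensitivity. It also gives full credit for subsampling. If a record is used with probability $q$ and then moves the output by at most $\triangle f$, then $\Delta(\mathcal A)\le q\,\triangle f$. The noise in [1, Eq. (9)] is proportional to $q\,\triangle f$, so our lower bounds cover that calibration.

### 2.3. Stabilized Local SGD

From now on, algorithms and proofs use units in which $\mu=1$ and $G=8$, so $\mathcal W$ has radius 2. Let $a_j=2^{-j}$, and let $\mathrm{clip}_j$ be the projection onto the ball of radius $4a_j$ around the origin.

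A *level-$j$ run* $X_j$ starts at $w_1=0$ and returns the result of $Q_j$ steps of

$$w_{t+1}=\Pi_{\mathcal W}(w_t-g_t/t).\tag{1}$$

We use one of two variants.

- **(a)** $g_t$ is the gradient of one uniformly sampled record, and $Q_j=64/a_j^2$.
- **(b)** $g_t=\nabla F(w_t)+\mathcal N(0,\frac{64}{d}I)$, and $Q_j=128/a_j^2$.

**Algorithm 1** Stabilized local SGD

1. **Input:** number of levels $J$ and number of repetitions $M$. Set $\hat y_0=0$.
2. For $j=1,\dots,J$, perform independent level-$j$ runs $X_j^1,\dots,X_j^M$ and set
$$\hat y_j=\hat y_{j-1}+\frac1M\sum_{i=1}^M\mathrm{clip}_j\big(X_j^i-\hat y_{j-1}\big).$$
3. Return $\hat y_J$.

A long run is more likely to be affected by a given record, so it is allowed to make only a small correction.

## 3. SENSITIVITY ANALYSIS

### 3.1. Assumptions

Sensitivity is measured under the first assumption alone, as in [1, Lemma 1].

**Assumption 1** *Each $\ell_i$ is infinitely differentiable, and $\|\nabla\ell_i\|\le G$ on $\mathcal W$.*

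All datasets in this paper satisfy Assumption 1. Accuracy is measured under one of the following additional conditions.

**Assumption 2** *$F$ is $\mu$-strongly convex on $\mathcal W$.*

**Assumption 3** *Each loss satisfies $\mu I\preceq\nabla^2\ell_i\preceq LI$. Except in Theorem 3, $L=3\mu$.*

Our upper bounds are accurate on all datasets satisfying Assumption 2. Our lower bounds require accuracy only on the smaller class satisfying Assumption 3.

The first lemma is the standard SGD estimate, see [21].

**Lemma 1** *Suppose Assumption 2 holds, $g_t$ is conditionally unbiased for $\nabla F(w_t)$, and $\mathbb E\|g_t\|^2\le V$. Then (1) satisfies $\mathbb E\|w_{t+1}-w^\star\|^2\le V/t$.*

*Proof:* Write $u_t=\mathbb E\|w_t-w^\star\|^2$. Since $\langle\nabla F(w),w-w^\star\rangle\ge\|w-w^\star\|^2$ on $\mathcal W$, we have

$$u_{t+1}\le(1-2/t)u_t+V/t^2.$$

This gives $u_2\le V$. For $t\ge2$, induction applies because $\frac{t-2}{t-1}+\frac1t\le1$. ∎

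### 3.2. Joining Two Runs

Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals 1 on $[0,\frac12]$ and 0 on $[1,\infty)$. Let $c_0\le\frac14$ be a small constant depending only on $\varphi$, and put $\Lambda_0=\ln(1000Bn^3/c_0)\le C\Lambda$. For an integer $m$ with

$$1\le m\le\min\{n,\ d/(576\Lambda_0)\},\tag{2}$$

define

$$\lambda=\frac{\lfloor n/m\rfloor}{n},\qquad r=\frac{\lambda\sqrt m}{4},\qquad a=c_0r,\qquad k=\min\{m,\lceil8\Lambda_0\rceil\}.$$

Then $\frac1{2m}\le\lambda\le\frac1m$, $a\ge c_0/(8\sqrt m)$ and $k\le9\Lambda_0$.

Draw a uniformly random orthonormal family $z_1,\dots,z_m$ in the span of the first $d-1$ coordinate vectors. Independently, draw a uniformly random $k$-subset $U\subseteq[m]$. Let $\Pi_U$ be the projection onto the span of $\{z_j:j\in U\}$.

Form a list $v_1^1,\dots,v_n^1$ consisting of $\lambda n$ copies of each $z_j$, padded with zeros. Its average is

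$$\theta=\lambda\sum_{j=1}^m z_j,\qquad\|\theta\|=\lambda\sqrt m.$$

Form a second list $v_1^0,\dots,v_n^0$ by replacing every copy of $z_j$, $j\in U$, with zero.

For a vector $x$ with $\|x\|=a$, define a bump $\psi$ and a gate $\chi$ by

$$\psi(w)=2\,\varphi\Big(\frac{\|w-\theta\|}{r}\Big)\langle x,w-\theta\rangle,\qquad \chi(w)=1-\varphi\Big(\frac{3\|\Pi_Uw\|}{\lambda\sqrt k}\Big).$$

We use four datasets.

| Dataset | Loss of record $i$ |
|---|---|
| $\mathcal D_1$ | $\lVert w-v_i^1\rVert^2-\psi(w)$ |
| $\mathcal D_0$ | $\lVert w-v_i^0\rVert^2$ |
| $\tilde{\mathcal D}_1$ | $\lVert w-v_i^1\rVert^2-\chi(w)\psi(w)$ |
| $\tilde{\mathcal D}_0$ | $\lVert w-v_i^0\rVert^2-\chi(w)\psi(w)$ |

The vector $x$ can be seen only near $\theta$. Any query there correlates with most of the $z_j$, and this correlation opens the gate. A run that has never seen the $z_j$ with $j\in U$ leaves the gate closed.

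**Lemma 2** *For a suitable $c_0$ and every fixed $x$ with $\|x\|=a$, the following hold.*

1. *All four datasets satisfy Assumption 1, and $\tilde{\mathcal D}_1,\tilde{\mathcal D}_0$ differ in $k\lambda n$ records.*
2. *$\mathcal D_1$ and $\mathcal D_0$ satisfy Assumption 3. Their minimizers are $\theta+x$ and $\lambda\sum_{j\notin U}z_j$.*
3. *Run any algorithm $\mathcal A$ with at most $B$ queries on all four datasets, using the same random seed. Except with probability $p\le a/(32n)$,*
$$\mathcal A(\tilde{\mathcal D}_1)=\mathcal A(\mathcal D_1)\quad\text{and}\quad\mathcal A(\tilde{\mathcal D}_0)=\mathcal A(\mathcal D_0).$$

*Proof:* Both $\psi$ and $\chi$ are smooth because $\varphi$ is constant near zero. By scaling, there is a constant $C_\varphi$ such that

$$|\psi|\le2ar,\qquad\|\nabla\psi\|\le C_\varphi a,\qquad\|\nabla^2\psi\|\le C_\varphi a/r,\qquad\|\nabla\chi\|\le C_\varphi/\lambda.$$

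Take $c_0=\min\{\frac14,1/C_\varphi\}$. Then $\|\nabla\psi\|\le1$, $\|\nabla^2\psi\|\le1$ and

$$\|\nabla(\chi\psi)\|\le C_\varphi(a+2ar/\lambda)\le r+\lambda m/8\le1.$$

The quadratic terms have gradient norm at most 6 on $\mathcal W$. This proves part 1.

The Hessians in $\mathcal D_1$ and $\mathcal D_0$ have eigenvalues in $[1,3]$. Since $a<r/2$, the average gradient of $\mathcal D_1$ near $\theta+x$ is $2(w-\theta-x)$. The minimizer for $\mathcal D_0$ is the average of the $v_i^0$. Both points lie in $\mathcal W$, which proves part 2.

For part 3, let $\mathcal K=\{w:\|w-\theta\|\le r\}$. Outside $\mathcal K$ the bump vanishes locally. It therefore suffices to establish two properties:

- $\chi=1$ near every query in $\mathcal K$ made by the run on $\mathcal D_1$.
- $\chi=0$ near every query in $\mathcal K$ made by the run on $\mathcal D_0$.

Given these properties, induction on the queries shows that each run receives the same answers from the corresponding dataset with a tilde.

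*The run on $\mathcal D_1$.* This run is independent of $U$, so condition on the seed and all the $z_j$. For a query $w\in\mathcal K$, Bessel's inequality gives

$$\sum_{j=1}^m\big(\langle w,z_j\rangle-\lambda\big)^2\le r^2=\lambda^2m/16.$$

Hence at least $3m/4$ indices satisfy $\langle w,z_j\rangle\ge\lambda/2$.

Hoeffding's inequality for sampling without replacement [22] says that the mean of $k$ sampled $\{0,1\}$-values falls $u$ below its expectation with probability at most $e^{-2ku^2}$. Thus $U$ contains at least $k/2$ of these indices except with probability $e^{-k/8}$. If $k=m$, it always does. In both cases the failure probability is at most $e^{-\Lambda_0}$. On success,

$$\|\Pi_Uw\|\ge\lambda\sqrt{k/8}>\lambda\sqrt k/3,$$

so $\chi=1$ near $w$.

*The run on $\mathcal D_0$.* Condition on the seed, on $U$ and on $(z_j)_{j\notin U}$. These determine the run. Each $z_j$ with $j\in U$ is then uniform on the unit sphere of a subspace of dimension at least $d-m\ge d/2$.

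We use the spherical cap bound [23]. If $z$ is uniform on the unit sphere of $\mathbb R^{d'}$, then for a unit vector $v$ and $0\le u\le1/\sqrt2$,

$$\Pr[\langle v,z\rangle\ge u]\le e^{-d'u^2/2}.\tag{3}$$

Only queries with $\|w\|\le2\lambda\sqrt m$ can lie in $\mathcal K$. For each such query and each $j\in U$, (3) gives

$$\Pr\big[|\langle w,z_j\rangle|\ge\lambda/6\big]\le2e^{-d/(576m)}\le2e^{-\Lambda_0}.$$

If none of these events occurs, then $\|\Pi_Uw\|<\lambda\sqrt k/6$, so $\chi=0$ near $w$.

A union bound over both runs gives

$$p\le B(1+2k)e^{-\Lambda_0}\le0.003\,c_0/n^2\le a/(32n).\qquad∎$$

### 3.3. Sensitivity Results

**Theorem 1** *Let $0<\alpha\le G/(16\mu)$. Suppose a solver satisfies $\|\bar{\mathcal A}(\mathcal D)-w^\star\|\le\alpha$ whenever Assumption 3 holds. Then*

$$\Delta(\mathcal A)\ \ge\ \frac{c\,G}{\mu n\Lambda}\,\min\Big\{\frac{G}{\mu\alpha},\ \sqrt n,\ \sqrt{\frac d\Lambda}\Big\}.$$

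*Proof:* In our units $\alpha\le\frac12$. Set

$$m=\Big\lfloor\min\Big\{n,\ \frac{d}{576\Lambda_0},\ \Big(\frac{c_0}{32\alpha}\Big)^2\Big\}\Big\rfloor.$$

If $m=0$, it suffices to show $\Delta(\mathcal A)\ge1/n$. For a unit vector $v$, compare $n$ copies of $\|w-v\|^2$ with $n$ copies of $\|w+v\|^2$. The mean outputs differ by at least $2-2\alpha\ge1$, as required.

Otherwise (2) holds and $\alpha\le a/4$. Fix any $x$ with $\|x\|=a$, and take expectations over the construction and the seed. Since $\mathbb Ez_j=0$, the two minimizers in Lemma 2 have expectations $x$ and $0$. Accuracy therefore gives

$$\big\|\mathbb E[\mathcal A(\mathcal D_1)-\mathcal A(\mathcal D_0)]\big\|\ge a-2\alpha\ge a/2.$$

The diameter of $\mathcal W$ is 4. By part 3 of Lemma 2, replacing the two datasets with $\tilde{\mathcal D}_1,\tilde{\mathcal D}_0$ changes this expectation by at most $8p\le a/4$.

These two datasets are joined by $k\lambda n$ single-record replacements, all within Assumption 1. Hence $k\lambda n\,\Delta(\mathcal A)\ge a/4$, that is,

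$$\Delta(\mathcal A)\ge\frac{c_0\sqrt m}{16\,kn}.$$

Substituting $m$ and $k\le C\Lambda$ completes the proof. ∎

**Theorem 2** *Let $G/(\mu\sqrt n)\le\alpha\le G/(16\mu)$ and $\delta\in(0,1)$. Put*

$$\Delta_\alpha=\frac{C\,G}{\mu n}\,\min\Big\{\frac{G}{\mu\alpha},\ \sqrt d\,\ln\frac{G}{\mu\alpha}\Big\}.$$

*With suitable parameters, Algorithm 1 uses $\mathrm{poly}(n)\ln(2/\delta)$ gradients and has the following properties.*

1. *Under Assumption 2, $\mathbb E\|\mathcal A(\mathcal D)-w^\star\|^2\le\alpha^2$.*
2. *$\Delta(\mathcal A)\le\Delta_\alpha$.*
3. *Under Assumption 1 alone, the upload $\mathcal A(\mathcal D)+\mathcal N(0,s^2\Delta_\alpha^2I)$ is $(\epsilon,2\delta)$-DP.*

*Proof:* Choose $J$ with $\alpha/8<a_J\le\alpha/4$. We first replace the sample averages by expectations:

$$y_0=0,\qquad y_j=T_j(y_{j-1}),\qquad T_j(y)=y+\mathbb E\,\mathrm{clip}_j(X_j-y).$$

Each $T_j$ is nonexpansive, because $y+\mathrm{clip}_j(X-y)=X+(I-\mathrm{clip}_j)(y-X)$ and the identity minus a convex projection is nonexpansive.

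*Accuracy.* Lemma 1, with $V=64$ or $V=128$, gives $\mathbb E\|X_j-w^\star\|\le a_j$. If $\|y-w^\star\|\le4a_j$, then for every $X$,

$$\|y+\mathrm{clip}_j(X-y)-w^\star\|\le\|X-w^\star\|+(\|X-y\|-4a_j)_+\le2\|X-w^\star\|.$$

Since $\|y_0-w^\star\|\le2=4a_1$, induction gives $\|y_j-w^\star\|\le2a_j=4a_{j+1}$. In particular, $\|y_J-w^\star\|\le\alpha/2$.

*Sensitivity.* Let $\tau_j$ bound the total variation distance between the laws of $X_j$ on neighbors. Changing one record changes $T_j(y)$ by at most $8a_j\tau_j$. By nonexpansiveness, it changes $y_J$ by at most $8\sum_ja_j\tau_j$.

In variant (a), the two runs agree unless the changed record is sampled. So $\tau_j\le Q_j/n$, and the sum is at most $C/(n\alpha)$.

In variant (b), the two average gradients differ by at most $16/n$ everywhere. Each step thus contributes at most $2d/n^2$ to the relative entropy of the trajectories. Pinsker's inequality gives $\tau_j\le\sqrt{dQ_j}/n$, and the sum is at most $CJ\sqrt d/n$. We use whichever variant has the smaller bound.

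*Finite sampling.* Write $\hat y_j=T_j(\hat y_{j-1})+\xi_j$. Nonexpansiveness gives $\|\hat y_J-y_J\|\le\sum_j\|\xi_j\|$.

Conditionally on $\hat y_{j-1}$, we have $\mathbb E\|\xi_j\|^2\le16a_j^2/M$, and changing one run changes $\|\xi_j\|$ by at most $8a_j/M$. The bounded differences inequality [24] yields

$$\Pr\Big[\|\xi_j\|>\frac{4a_j}{\sqrt M}\big(1+\sqrt{2\ln(2J/\delta)}\big)\Big]\le\frac{\delta}{2J}.$$

Take $M=\lceil Cn^2\ln(2J/\delta)\rceil$. On every dataset, $\|\hat y_J-y_J\|$ is then at most $1/n$, both in root mean square and with probability $1-\delta/2$. This proves parts 1 and 2.

For any fixed neighbors, it also shows that the two outputs differ by at most $\Delta_\alpha$ outside a set of seeds of probability $\delta$. Applying the Gaussian mechanism conditionally on the seed proves part 3. ∎

**Remark 1** For $\alpha\ge G/(\mu\sqrt n)$ and polynomial $B$, the two theorems match up to logarithms. When $d\ge n$ and $\alpha=G/(\mu\sqrt n)$, the optimal sensitivity is $G/(\mu\sqrt n)$ up to logarithms. One record must then be able to move the mean output by nearly as much as the entire permitted error.

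### 3.4. Consequences for the Upload

Suppose a solver uploads $\hat w=\mathcal A(\mathcal D)+\mathcal N(0,\sigma^2I)$ with a fixed $\sigma\ge s\Delta(\mathcal A)$. Define its risk by

$$\mathcal R=\frac{\mu^2}{G^2}\,\sup_{\mathcal D}\ \mathbb E\|\hat w-w^\star\|^2.$$

The supremum may be taken under either Assumption 2 or Assumption 3.

**Corollary 1** *Every such upload satisfies*

$$\mathcal R+\frac1n\ \ge\ c\,\min\Big\{1,\ \frac{\sqrt\omega}{\Lambda},\ \frac{d\omega}{\Lambda^3}\Big\}.$$

*Some $(\epsilon,2\delta)$-DP upload of this form, using polynomially many gradients, satisfies*

$$\mathcal R\le C\Big(\frac1n+\min\{1,\ \sqrt\omega,\ d\omega\ln^2n\}\Big).$$

*With noise at every local step, a single $(\epsilon,\delta)$-DP upload attains $\mathcal R\le C(1/n+\omega)$.*

*Proof:* Let $\alpha$ be the worst-case value of $\|\bar{\mathcal A}-w^\star\|$. Then $64\mathcal R\ge\alpha^2+d\sigma^2$. The case $\alpha>\frac12$ is immediate. Otherwise put $u=\alpha^2+1/n$. Theorem 1 gives

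$$64\mathcal R+\frac1n\ge u+\frac{c\,\omega}{\Lambda^2}\min\Big\{\frac1u,\frac d\Lambda\Big\},$$

and minimizing over $u$ proves the lower bound.

For the upper bound, apply Theorem 2 with $\alpha^2=64\max\{1/n,\sqrt\omega\}$ or with $\alpha^2=64/n$. The constant upload $\bar w$ has risk at most 1 and covers the cases where the chosen $\alpha$ exceeds $\frac12$.

For the last claim, run (1) for $n$ steps with full gradients and Gaussian noise of standard deviation $(16/n)\,s\sqrt n$ per coordinate. An adaptive composition of $n$ Gaussian mechanisms with noise multiplier $s\sqrt n$ is at least as private as one with multiplier $s$ [25]. Lemma 1 bounds the squared error by $64/n+256\,\omega$. ∎

Next, consider the progress made in one round. A single projected gradient step of size $1/L$ has sensitivity at most $2G/(Ln)$. It multiplies the distance to $w^\star$ by at most $1-1/\kappa$, where $\kappa=L/\mu$. Additional local steps cannot substantially improve this guarantee at comparable sensitivity.

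**Theorem 3** *Let $K\ge1$, $\kappa\ge3$, $n\ge C\kappa K^2\Lambda^2$ and $d\ge C\kappa K^2\Lambda^3$. There is an ellipsoid $\mathcal W$ centered at $\bar w$ with the following property. For every solver with $\Delta(\mathcal A)\le KG/(Ln)$, some dataset satisfying Assumption 3 has $w^\star\ne\bar w$ and*

$$\|\bar{\mathcal A}(\mathcal D)-w^\star\|\ge(1-C/\kappa)\,\|\bar w-w^\star\|.$$

*Proof:* Here we scale so that $G=8$ and $L=3$, and we put $\gamma=\sqrt{\kappa/3}$. Let $S$ multiply the last coordinate by $\gamma$, and let $\mathcal W$ be the image under $S$ of the ball of radius 2.

Replace every loss $\ell$ of Section 3.2 with $\ell\circ S^{-1}$. Gradient norms do not increase, and the Hessians in $\mathcal D_0,\mathcal D_1$ have eigenvalues in $[\gamma^{-2},3]=[\mu,L]$. Part 3 of Lemma 2 is unaffected by this change of variables.

Take $m=\lceil(108K\Lambda_0\gamma/c_0)^2\rceil$. Then (2) holds, $\gamma^2\le n$, and

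$$k\lambda n\,\Delta(\mathcal A)\le27K\Lambda_0\lambda\le a/\gamma.$$

Let $\mathcal A_d$ be the last coordinate of the output. The dataset $\mathcal D_0$ does not depend on $x$, so we may choose $\zeta\in\{\pm1\}$ with $\zeta\,\mathbb E\mathcal A_d(\mathcal D_0)\le0$ and then set $x=\zeta ae_d$. Lemma 2 gives

$$\zeta\,\mathbb E\mathcal A_d(\mathcal D_1)\le a/\gamma+8\gamma p\le2a/\gamma.$$

The minimizer for $\mathcal D_1$ is $\theta+\zeta\gamma ae_d$, where $\theta\perp e_d$ and $\|\theta\|=4a/c_0$. Hence some realization of $\mathcal D_1$ satisfies

$$\frac{\|\bar{\mathcal A}(\mathcal D_1)-w^\star\|}{\|w^\star\|}\ge\frac{1-2/\gamma^2}{\sqrt{1+16/(c_0\gamma)^2}}\ge1-\frac C\kappa.\qquad∎$$

Finally, the client might upload something other than a model, and the server might decode it nonlinearly. In high dimension this does not help.

**Theorem 4** *Let $\mathcal A$ make at most $B$ queries and return a vector of any fixed dimension. Suppose that, for each pair of neighbors run with a common seed,*

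$$\Pr\big[\|\mathcal A(\mathcal D)-\mathcal A(\mathcal D')\|>\Delta\big]\le\frac1{10n},$$

*where $\Delta>0$. Let $\hat w$ be any function of the seed and of $\mathcal A(\mathcal D)+\mathcal N(0,s^2\Delta^2I)$. If $\omega\le1$ and $\min\{n,d/\Lambda\}\ge C\Lambda/\sqrt\omega$, then the risk of $\hat w$ is at least $c\sqrt\omega/\Lambda$.*

*Proof:* Take $m=\lceil27\Lambda_0/\sqrt\omega\rceil$, which satisfies (2). Draw $x$ uniformly from the sphere of radius $a$, independently of everything else. Lemma 2 and a union bound over the $k\lambda n\le n$ replacements show that, with probability at least $0.85$,

$$\frac{\|\mathcal A(\mathcal D_1)-\mathcal A(\mathcal D_0)\|}{s\Delta}\le\frac{k\lambda n}{s}\le\frac{\sqrt d}{3}.\tag{4}$$

Let $E$ be the event $\|\hat w-\theta-x\|\le a/2$. Conditionally on $x$, the construction and the seed, let $P_i$ be the probability of $E$ when the upload is computed from $\mathcal D_i$.

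Under (4), the likelihood ratio of the two Gaussian uploads has second moment at most $e^{d/9}$. The Cauchy–Schwarz inequality gives $P_1\le e^{d/18}\sqrt{P_0}$.

When the upload comes from $\mathcal D_0$, the vector $\hat w-\theta$ is independent of $x$. The event $E$ forces the angle between these two vectors below $\pi/4$, so (3) gives $\mathbb EP_0\le e^{-d/4}$. Since (2) implies $d\ge576$, Jensen's inequality yields

$$\mathbb EP_1\le0.15+e^{d/18-d/8}\le\tfrac12.$$

The average squared error on $\mathcal D_1$ is therefore at least $a^2/8\ge c/m\ge c\sqrt\omega/\Lambda$. ∎

## 4. DISCUSSION

**Impact of the dimension $d$:** Fix $\epsilon$ and ignore logarithms. Noise at every step keeps the risk at $1/n$ for all $d\le n$. Noise at upload does so only for $d\le\sqrt n$. At $d=n$, the two risks are $1/n$ and $1/\sqrt n$.

**Impact of $Q$ and $b$:** The lower bounds depend on these parameters only through $\ln(Qb)$, so no polynomial amount of local work removes the cost. When $\sqrt\omega$ is the dominant term in Corollary 1, Algorithm 1 attains the optimal order with $b=1$ and longest runs of length $Q\asymp\omega^{-1/2}=n/(s\sqrt d)$.

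**Impact of the number of clients:** Suppose $N$ clients use the same solver and their local costs share a minimizer. Averaging divides the variance of the added noise by $N$ but does not reduce the worst-case bias. The first two bounds in Corollary 1 therefore hold with $\omega/N$ in place of $\omega$.

**Impact of the data model:** Theorem 1 also applies to solvers that are accurate only for the population minimizer on i.i.d. samples. Given a dataset, run such a solver on $n$ records drawn from it with replacement. Changing one original record changes one sampled record in expectation, so the sensitivity does not increase.

**Scope:** The lower bounds concern oracle access to the losses and privacy guarantees that do not assume convexity. If strong convexity can be trusted for every possible dataset, the bound of [8] applies. All our results concern one upload. In particular, the hard dataset in Theorem 3 depends on the round, and we do not claim a lower bound on the total number of rounds.

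## 5. CONCLUSIONS

We have characterized, up to logarithmic factors, the sensitivity that accurate local training must have when privacy rests on bounded gradients alone. Averaging SGD runs with shrinking clipping radii attains the optimum. For every solver with polynomially many oracle calls, calibrating one Gaussian perturbation to this sensitivity can be polynomially less accurate than perturbing each step. The tension between local training and privacy observed in [1] is therefore inherent in this way of adding noise.

## 6. REFERENCES

[1] Y. Li, T.-H. Chang, and C.-Y. Chi, "Secure federated averaging algorithm with differential privacy," in *Proc. IEEE MLSP*, 2020.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

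[4] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," in *Proc. FOCS*, 2014.

[5] M. Abadi *et al.*, "Deep learning with differential privacy," in *Proc. ACM CCS*, 2016.

[6] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," arXiv:2106.09779.

[7] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses," arXiv:2407.09690.

[8] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *J. Mach. Learn. Res.*, vol. 12, 2011.

[9] X. Wu, F. Li, A. Kumar, K. Chaudhuri, S. Jha, and J. Naughton, "Bolt-on differential privacy for scalable stochastic gradient descent-based analytics," in *Proc. SIGMOD*, 2017.

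[10] A. Attia and T. Koren, "Uniform stability for first-order empirical risk minimization," in *Proc. COLT*, 2022.

[11] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar, "Stability of stochastic gradient descent on nonsmooth convex losses," in *Proc. NeurIPS*, 2020.

[12] M. S. M. S. Annamalai, "It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss," in *Proc. AISec*, 2024.

[13] Y. Chen, C. Jin, and B. Yu, "Stability and convergence trade-off of iterative optimization algorithms," arXiv preprint, 2018.

[14] M. Menart and A. Nikolov, "On the gradient complexity of private optimization with private oracles," arXiv preprint, 2025.

[15] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke, "Privately evaluating untrusted black-box functions," in *Proc. STOC*, 2025.

[16] G. F. Steinke and T. Steinke, "Privately estimating black-box statistics," arXiv preprint, 2025.

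[17] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *Proc. STOC*, 2014.

[18] K. Nissim, S. Raskhodnikova, and A. Smith, "Smooth sensitivity and sampling in private data analysis," in *Proc. STOC*, 2007.

[19] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *Proc. ICML*, 2021.

[20] S. Biswas, Y. Dong, G. Kamath, and J. Ullman, "CoinPress: Practical private mean and covariance estimation," in *Proc. NeurIPS*, 2020.

[21] A. Rakhlin, O. Shamir, and K. Sridharan, "Making gradient descent optimal for strongly convex stochastic optimization," in *Proc. ICML*, 2012.

[22] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[23] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.

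[24] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[25] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. R. Stat. Soc. Ser. B*, vol. 84, 2022.
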